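# Minimax Variance Function Estimation for a Scaled Brownian Motion Observed with Error at Regular, Random and Arbitrary Sites

Claude

*Autonomous unpublished manuscript*

*Abstract:* A Brownian motion multiplied by an unknown function $\sigma$ is observed at $n$ sites of $[0,1]$, with independent normal errors of known variance. We study the minimax mean squared error for $\sigma^2(x)$ at a fixed $x>0$, when $\sigma^2$ is bounded away from zero and has Hölder smoothness $\beta$. For $1/2<\beta<1$ we determine this risk up to constants, for every set of sites and every error variance. On the regular grid with error variance $n^{-\alpha}$, we obtain the exact rate for all $\beta>1/2$ and $\alpha>-1$. It has three regimes, two of which occur only for $\beta<(1+\sqrt{17})/8$. In one of those two, uniform random sites give a strictly faster rate than the grid. On the grid, uniformly consistent estimation is possible if and only if $\beta\ge1/2$ and $\alpha>-1$. These results improve and correct the main theorem of Yang and Zhu (2015).

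*Key words and phrases:* Irregular design, measurement error, minimax lower bound, moment matching, non-stationary process, variance function.

## 1. Introduction

A simple way to make a spatial model non-stationary is to multiply a standard process by a function of location. That function must often be recovered from one noisy realization. We consider the model

$$Z_i=\sigma(x_i)W(x_i)+\epsilon_i,\qquad 0\le x_1\le\dots\le x_n\le1. \tag{1.1}$$

Here $W$ is a standard Brownian motion and $\sigma$ is positive and deterministic. The errors $\epsilon_i$ are independent $N(0,\tau^2)$ variables, independent of $W$, and $\tau\ge0$ is known.

Yang and Zhu (2015) took $x_i=i/n$ and $\tau^2=O(n^{-\alpha})$, and smoothed squared first differences. For $\sigma^2$ of any smoothness $\beta>0$, their Theorem 1 states a mean squared error of order $n^{-2\beta/(2\beta+1)}$ when $\alpha\ge1$, and $n^{-(2\alpha-1)2\beta/(2\beta+1)}$ when $1/2<\alpha<1$. Their method does not cover $\alpha\le1/2$.

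The closest other work is by Munk and Schmidt-Hieber (2010a,b), who treated (1.1) on the grid with a non-vanishing error variance. They attained the integrated squared error $n^{-\beta/(2\beta+1)}$ for Sobolev smoothness $\beta>3/2$, and proved a lower bound of that order for Hölder smoothness $\beta\ge1$. Constant $\sigma$ was studied by Gloter and Jacod (2001) and Cai, Munk, and Schmidt-Hieber (2010). Anderes and Stein (2011) and Kim and Zhu (2016) estimated a smooth multiplier of a stationary process. Reiß (2011) and Hoffmann, Munk, and Schmidt-Hieber (2012) considered the signal $\int_0^t\sigma\,dW$ in place of $\sigma(t)W(t)$.

An increment of $\sigma W$ contains the increment of $\sigma$ multiplied by $W$, so a rough $\sigma$ acts as its own nuisance. In regression with independent errors, the effect of a rough mean was determined on the grid by Wang et al. (2008). Shen et al. (2020) showed that the close pairs of a random design reduce this effect; see also Aronow and Lopatto (2026) and Dobriban et al. (2026). Their lower bounds do not transfer to (1.1), where the nuisance is tied to the target and is multiplied by the unobserved path.

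For $1/2<\beta<1$, we find the order of the pointwise minimax risk for every design and every error variance. On the grid we find the exact rate for all $\beta>1/2$ and $\alpha>-1$, and the exact region in which uniform consistency is possible. The main work is the lower bound. It uses a random $\sigma$ that imitates Brownian motion down to a critical scale, with an intensity that is itself random at every scale.

Section 2 describes the estimator, and Section 3 states the results. Section 4 lists what remains open. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Differences of group means

We average before differencing, as in the pre-averaging method of Jacod et al. (2009). Put $\psi(a)=\min(1,a/\tau^2)^2$, read as $1\{a>0\}$ when $\tau=0$.

**Definition 1.** A *contrast* is a pair of index sets $S=\{i-q+1,\dots,i\}$ and $S'=\{j,\dots,j+q-1\}$ with $i<j$. Its *gap* is $d=x_j-x_i$, its *span* is $x_{j+q-1}-x_{i-q+1}$, and its *information* is $\iota=\psi(qd)$. Contrasts are *disjoint* if their index ranges $\{i-q+1,\dots,j+q-1\}$ are disjoint.

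For a contrast with $d>0$, write bars for averages over $S$ or $S'$, and set

$$U=\bar Z_{S'}-\bar Z_S,\qquad v=\operatorname{Var}(\bar W_{S'}-\bar W_S),\qquad Y=\frac{U^2-2\tau^2/q}{v}.$$

The number $v\ge d$ depends only on the sites. Given disjoint contrasts and weights $w_k$, our estimator is

$$\hat\sigma^2(x)=\sum_kw_kY_k. \tag{2.1}$$

The estimator of Yang and Zhu (2015) smooths the variables $Y$ with $q=1$ and $j=i+1$.

### 2.2. Bandwidth selection

Two bandwidths are needed. The distance $h$ of the contrasts from $x$ controls the usual smoothing bias. Their span $\ell$ controls the bias caused by the increments of $\sigma$.

Let $I(h,\ell)$ be the largest total information of a family of disjoint contrasts with spans at most $\ell$ and all sites in $[x-h,x+h]$. For $1/2<\beta<1$, define

$$I_\delta=I\big(\delta^{1/\beta},\delta^{1/(2\beta-1)}\big),\qquad \delta_*=\inf\{\delta\in(0,1]:\delta^2I_\delta\ge1\}, \tag{2.2}$$

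with $\inf\emptyset=1$. Note that $I_\delta$ is nondecreasing in $\delta$. We choose $\delta\le2\delta_*$ in this set, take a family that attains $I_\delta$, and use $w_k=\iota_k/I_\delta$. If the set is empty, we estimate $\sigma^2(x)$ by 1.

For $\beta\ge1$ we work on the grid, with $\tau>0$. Put

$$N=\sqrt n/\tau,\qquad m=\min(n,N),\qquad q=\lceil n/N\rceil,\qquad \lambda=m^{-1/(2\beta+1)}. \tag{2.3}$$

Cut the indices into runs of length $3q$, and contrast the first and last thirds of each run. These contrasts have $\iota=1$ and spans of order $1/m$. The weights come from a least squares polynomial fit to the $\lceil m\lambda\rceil$ contrasts nearest to $x$. Its degree is the largest integer less than $\beta$.

## 3. Theoretical Results

Fix $M>1$ and $x\in(0,1]$.

**Definition 2.** Let $k$ be the largest integer less than $\beta$. The class $\mathcal C_\beta$ consists of the functions $f$ on $[0,1]$ with $1/M\le f\le M$, $|f^{(j)}|\le M$ for $1\le j\le k$, and $|f^{(k)}(s)-f^{(k)}(t)|\le M|s-t|^{\beta-k}$.

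The minimax risk is

$$R=\inf_T\sup_{\sigma^2\in\mathcal C_\beta}E\{T(Z_1,\dots,Z_n)-\sigma^2(x)\}^2 .$$

**Theorem 1.** *In model (1.1), let $1/2<\beta<1$. There are constants $0<c<C$, depending only on $\beta$, $M$ and $x$, such that for every $n$, every set of sites and every $\tau\ge0$,*

$$c\,\delta_*^2\le R\le C\delta_*^2 .$$

*The estimator of Section 2 attains the upper bound.*

To state explicit rates, put

$$r_1=\frac{\beta\{1+\min(\alpha,1)\}}{2\beta+1},\qquad r_2=\frac{4(1+\alpha)\beta(2\beta-1)}{(4\beta-1)(\beta+1)},$$

$$r_3=4\beta-2,\qquad r_4=\frac{4\beta(2\beta-1)}{4\beta^2+\beta-1}.$$

**Theorem 2.** *In model (1.1), let $x_i=i/n$, $\tau^2=n^{-\alpha}$, $\alpha>-1$ and $\beta>1/2$. Then*

$$R\asymp n^{-\min(r_1,r_2,r_3)},$$

*and the estimator of Section 2 attains this rate.*

**Remark 1.** Let $\beta_*=(1+\sqrt{17})/8\approx0.640$ and $\alpha_*=(4\beta^2+\beta-1)/(2\beta)$. The exponent in Theorem 2 is

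- $r_1$ if $\beta\ge\beta_*$;
- $r_2$ if $\beta<\beta_*$ and $\alpha\le\alpha_*$;
- $r_3$ if $\beta<\beta_*$ and $\alpha\ge\alpha_*$.

As $\beta$ goes from $1/2$ to $\beta_*$, the value $\alpha_*$ goes from $1/2$ to $1$. In the second regime the best contrasts are so short that measurement error dominates each of them. In the third, the grid has no shorter contrasts to offer.

**Remark 2.** For $\beta\ge\beta_*$ and $1/2<\alpha<1$, Theorem 2 is faster than the rate of Yang and Zhu (2015) by a power of $n$. For instance, $\alpha=3/4$ and $\beta=2$ give $n^{-7/10}$ in place of $n^{-2/5}$. Theorem 2 also covers $-1<\alpha\le1/2$.

For $\beta<\beta_*$ and $\alpha\ge1$, their stated rate cannot hold uniformly over $\mathcal C_\beta$ for any estimator. Their bias bound treats $nx_i\{\sigma(x_{i+1})-\sigma(x_i)\}^2$ as $O(1/n)$, whereas it can be of order $n^{1-2\beta}$ when $\beta<1$.

**Theorem 3.** *In model (1.1), let the sites be the order statistics of $n$ independent uniform variables, independent of $W$ and the errors. Let $R$ be the minimax risk given the sites. Suppose $\tau^2=n^{-\alpha}$, $\alpha>-1$ and $1/2<\beta<1$. Then $n^{\min(r_1,r_2,r_4)}R$ and its reciprocal are bounded in probability.*

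**Remark 3.** For $1/2<\beta<1$, random sites give a strictly faster rate than the grid exactly when $\beta<\beta_*$ and $\alpha>\alpha_*$. Otherwise the two rates agree.

**Theorem 4.** *(a) If $0<\beta<1/2$, then $R\ge c(\beta,M,x)>0$ for every $n$, every set of sites and every $\tau\ge0$.*

*(b) If $x_i=i/n$ and $\tau^2=n^{-\alpha}$, then $R\to0$ if and only if $\beta\ge1/2$ and $\alpha>-1$. For $\beta=1/2$ and $\alpha>-1$, we have $R=O(1/\log n)$, while $n^\varepsilon R\to\infty$ for every $\varepsilon>0$.*

## 4. Discussion

For $1/2<\beta<1$, the sites and the error variance affect the order of the risk only through the packing quantity $I(h,\ell)$. Candidate sampling plans can therefore be compared before any data are collected.

Several questions remain. We have not found the exact rate at $\beta=1/2$, and for $\beta\ge1$ we treat only the grid. The estimator uses $\beta$ and $\tau$, and we do not study adaptation to them. The lower bound relies on the Markov property of $W$, so general Matérn processes would need a different argument.

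## Appendix: Proofs

Constants $c,C$ depend only on $\beta$, $M$ and $x$, and in Sections A.5 and A.6 also on $\alpha$. We write KL and TV for the Kullback–Leibler divergence and the total variation distance.

### A.1. The upper bound

**Lemma 1.** *Let $\beta>1/2$ and $\bar\beta=\min(\beta,1)$. Take disjoint contrasts with positive gaps and spans at most $\ell\le1$, and let $t_k$ be a point of the $k$th gap. Then, uniformly over $\mathcal C_\beta$,*

$$E\Big[\sum_kw_k\{Y_k-\sigma^2(t_k)\}\Big]^2\le C\ell^{4\bar\beta-2}\Big(\sum_k|w_k|\Big)^2+C\sum_k\frac{w_k^2}{\iota_k}.$$

*Proof.* Fix one contrast, with gap point $t$ and leftmost site $t^-$. Let $F(u)$ be the fraction of the sites of $S$ in $[0,u]$ minus the corresponding fraction for $S'$. Then $\bar W_{S'}-\bar W_S=\int F\,dW$ and $v=\int F^2$.

Put $a=\bar\sigma_{S'}-\bar\sigma_S$. The function $\sigma$ is $\bar\beta$-Hölder and $\bar\beta>1/2$, so the Cauchy–Schwarz inequality gives

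$$|a|\le\frac Cq\sum_{i\in S\cup S'}|x_i-t|^{\bar\beta}\le C\int F(u)|u-t|^{\bar\beta-1}du\le C\ell^{\bar\beta-1/2}\sqrt v. \tag{A.1}$$

Define $F_\sigma(u)=q^{-1}\sum_{i\in S,\,x_i\le u}\sigma(x_i)$ for $u<t$, and $F_\sigma(u)=q^{-1}\sum_{i\in S',\,x_i>u}\sigma(x_i)$ for $u\ge t$. Then $|F_\sigma-\sigma(t)F|\le C\ell^{\bar\beta}F$. We have $U=aW(t^-)+V$, where

$$V=\int F_\sigma\,dW+a\{W(t)-W(t^-)\}+\bar\epsilon_{S'}-\bar\epsilon_S.$$

By (A.1),

$$\operatorname{Var}V=v\{\sigma^2(t)+O(\ell^{\bar\beta})\}+2\tau^2/q\le Cv\,\iota^{-1/2}. \tag{A.2}$$

The $V_k$ are independent centered normal variables, and $V_k$ is independent of $W$ on $[0,t_k^-]$. Now write

$$Y=\frac{V^2-2\tau^2/q}{v}+\frac{2aW(t^-)V}{v}+\frac{a^2W(t^-)^2}{v}.$$

Across contrasts, the first terms are independent, with means $\sigma^2(t_k)+O(\ell^{\bar\beta})$ and variances at most $C/\iota_k$. The second terms are martingale differences with variances at most $C/\iota_k$. Each third term has $L^2$ norm at most $C\ell^{2\bar\beta-1}$. Since $\ell^{\bar\beta}\le\ell^{2\bar\beta-1}$, the lemma follows. ∎

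For $\beta<1$, the choices made after (2.2) give a mean squared error at most $C(\delta^2+1/I_\delta)\le C\delta_*^2$. If the set in (2.2) is empty, then $\delta_*=1$ and the bound is trivial. This proves the upper bound of Theorem 1.

### A.2. Three lemmas for the lower bound

Extend $W$ to $[0,2]$, and put $X=\sigma W$. Given a finite set of *knots*, a *cell* is the interval between two consecutive knots, and a *window* is a union of consecutive cells.

For a window, let $\mathcal X$ consist of $X$ outside the window and at the knots inside it. Let $\Gamma$ be the conditional covariance matrix, given $W$ at the knots, of the values $W(x_i)$ at the sites in the window. Put $\Phi=\sum_j\psi(\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Gamma$.

We use the fact that $-A'\le A\le A'$, for symmetric matrices, implies $\|A\|_F\le\|A'\|_F$. To see it, compare diagonal entries in an eigenbasis of $A$.

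The first lemma bounds what the data reveal beyond $\mathcal X$.

**Lemma 2.** *Let $\sigma$ be continuous, equal to 1 outside the window, and $C^2$ on each cell $D$ of the window. Suppose $|\sigma-1|\le\vartheta$ and $|D|\,|\sigma'|\le\vartheta$ on each cell, where $\vartheta\le1/10$. There is a Markov kernel $\mathsf K$, free of $\sigma$ and exact for $\sigma\equiv1$, such that*

$$E\,\mathrm{KL}\{\mathcal L(Z\mid\mathcal X)\,\|\,\mathsf K(\mathcal X)\}\le C\vartheta^2\Phi+C\sum_D\Big(|D|^3\sup_D|\sigma''|^2+|D|^2\sup_D|\sigma'|^2\Big).$$

*Proof.* On the window write $W=W^\circ+\mathsf b$. Here $\circ$ denotes linear interpolation between knots, and $\mathsf b$ consists of independent Brownian bridges. The kernel uses $X$ outside the window and $X^\circ+\mathsf b$ inside it, evaluates this path at the sites, and adds the errors. The true path inside the window is $\sigma W^\circ+\sigma\mathsf b$.

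The Cameron–Martin space $\mathcal H$ of $\mathsf b$ consists of the $H^1$ functions that vanish at the knots, with norm $\|f'\|_2$. By the Poincaré inequality on each cell, multiplication by $\sigma-1$ has norm at most $2\vartheta$ on $\mathcal H$. Since

$$\operatorname{Var}\sum a_i\mathsf b(x_i)=\sup_{\|f\|_{\mathcal H}\le1}\Big\{\sum a_if(x_i)\Big\}^2,$$

the covariance matrix $\Gamma_\sigma$ of $\sigma\mathsf b$ at the sites satisfies $-5\vartheta\Gamma\le\Gamma_\sigma-\Gamma\le5\vartheta\Gamma$.

Put $\Sigma=\Gamma+\tau^2\mathrm{Id}$, and work on its range. The matrix $\Sigma^{-1/2}(\Gamma_\sigma-\Gamma)\Sigma^{-1/2}$ has operator norm at most $1/2$ and squared Frobenius norm at most $25\vartheta^2\Phi$. This bounds the covariance part of the Gaussian divergence.

The mean part is at most $\|f\|_{\mathcal H}^2/2$, where $f=\sigma W^\circ-X^\circ$. On a cell $D$ we have $\int_Df'^2\le|D|^3\sup_D|f''|^2$ and $f''=\sigma''W^\circ+2\sigma'(W^\circ)'$. Finally, $E\sup_D(W^\circ)^2\le4$ and $E\{(W^\circ)'\}^2=1/|D|$. ∎

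Next we fit the knots to the design. The splitting argument is in the spirit of Birman and Solomyak (1967).

**Lemma 3.** *Let $6\ell\le h\le1$. There are knots with consecutive distances in $[\ell,4\ell]$, whose cells cover $[4\ell,2-4\ell]$, such that $\Phi\le C\,I(h,3\ell)$ for every window contained in $[x-h/2,x+h/2]$.*

*Proof. Choice of knots.* Cut $[0,2)$ into bins of length $\ell$, discarding a final incomplete bin. Among the remaining bins, repeatedly select one with the most sites, and remove it together with its remaining neighbors. Call the removed bins a *cluster*. Place a knot at a median site of the selected bin, or anywhere in that bin if it is empty.

Consecutive selected bins are separated by one or two bins, which gives the stated distances. The sites of a nonempty cluster form an index interval $\mathcal J$ of span at most $3\ell$. Its knot is a site $x_p$ that is *central*: at least $|\mathcal J|/6$ indices of $\mathcal J$ are $\le p$, and at least $|\mathcal J|/6$ are $\ge p$.

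Keep the clusters that contain a site of the window. Their sites lie in $[x-h,x+h]$. By interlacing, enlarging $\Gamma$ to all these sites can only increase $\Phi$. Let $I(\mathcal J)$ be the largest total information of disjoint contrasts inside $\mathcal J$. The sum of $I(\mathcal J)$ over disjoint index intervals, each inside a kept cluster, is at most $I=I(h,3\ell)$.

*Splitting into groups.* Call an index interval *light* if it contains no contrast with $\iota=1$. A light cluster is made a single *group*, anchored at its knot.

Scan any other cluster from the left. Make a cut at the first index at which the current piece ceases to be light, and restart after that index. If there are $s\ge1$ cuts, then $s\le I(\mathcal J)$. The cut indices and the stretches between them form at most $2s+1\le3s$ light groups. Anchor each of these at a median site.

Let $\Gamma'$ be the conditional covariance given $W$ at all knots and anchors. Then $\Gamma-\Gamma'$ is positive semidefinite of rank at most $3I$. If $\tau=0$, the sites of a light group coincide, so $\Gamma'=0$ and we are done. If $\tau>0$, interlacing gives

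$$\Phi\le3I+\|\Gamma'\|_F^2/\tau^4.$$

By the Markov property, $\Gamma'$ is block tridiagonal over the groups. In a positive semidefinite matrix, $\|A_{12}\|_F^2\le\|A_{11}\|_F\|A_{22}\|_F$. Hence $\|\Gamma'\|_F^2$ is at most three times the sum of the squared norms of its diagonal blocks. The block of a group $\mathcal J$ with anchor $x_p$ is dominated by the covariance matrix $G$ of $\{W(x_i)-W(x_p)\}_{i\in\mathcal J}$. It remains to show that $\|G\|_F^2\le C\tau^4I(\mathcal J)$.

*One light group.* The two sides of the anchor are independent, so consider the right side $G_+$, with last index $e$. For $2^k\le e-p$, put $D_k=x_{e-2^k+1}-x_{\max(p,\,e-2^{k+1}+1)}$. Then

$$\begin{aligned}\|G_+\|_F^2&=\sum_{p\le i,i'<e}(x_{i+1}-x_i)(x_{i'+1}-x_{i'})\min(e-i,e-i')^2\\&\le4\sum_{k,k'}(2^kD_k)(2^{k'}D_{k'})2^{-|k-k'|}\le12\sum_k(2^kD_k)^2 .\end{aligned}$$

Because $p$ is central, $D_k$ is the gap of a contrast inside $\mathcal J$ with $q=\lceil2^k/6\rceil$. The indices $i$ in its range satisfy $2^k-q\le e-i<2^{k+2}$, so the contrasts whose values of $k$ agree modulo 3 are disjoint. Since $\mathcal J$ is light, each has $\iota=(qD_k/\tau^2)^2$. Thus $\sum_k(2^kD_k)^2\le108\,\tau^4I(\mathcal J)$. The left side is treated in the same way. ∎

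The third lemma is a stopped form of the chain rule.

**Lemma 4.** *Let $O_1,\dots,O_r$ be adapted to a filtration $(\mathcal F_i)$, and let $Q$ be a law with transition kernels $Q_i$. Let $A_i\in\mathcal F_{i-1}$ be decreasing events. Suppose that on $A_i$,*

$$\mathrm{KL}\{\mathcal L(O_i\mid\mathcal F_{i-1})\,\|\,Q_i(\cdot\mid O_1,\dots,O_{i-1})\}\le\varepsilon_i,$$

*where the $\varepsilon_i$ are constants. Then $\mathrm{TV}\{\mathcal L(O),Q\}\le P(A_r^c)+(\sum\varepsilon_i/2)^{1/2}$.*

*Proof.* Put $O_i'=O_i$ on $A_i$. Otherwise draw $O_i'$ from $Q_i(\cdot\mid O_1',\dots,O_{i-1}')$, using independent randomness. Convexity and the chain rule give $\mathrm{KL}\{\mathcal L(O')\|Q\}\le\sum\varepsilon_i$. Since $O'=O$ on $A_r$, Pinsker's inequality completes the proof. ∎

### A.3. Two priors

In this section and the next, $1/2<\beta<1$ and

$$h=\delta^{1/\beta},\qquad \ell=\delta^{1/(2\beta-1)}/3,\qquad \theta=\kappa\delta.$$

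Limits are taken as $\delta\to0$ with $\kappa$ fixed, and are uniform over the knots. Constants $C$ do not depend on $\kappa$.

**Proposition 1.** *There are positive constants $\gamma$, $c_0$ and $\kappa_0$ with the following property. For $\kappa\le\kappa_0$, small $\delta$, and any knots spaced as in Lemma 3, there exist a window in $[x-h/2,x+h/2]$ and priors $\Pi_0,\Pi_1$ for $\sigma$ such that:*

1. *Under both priors, $\sigma^2\in\mathcal C_\beta$ and $\sigma=1$ outside the window. Moreover, $\log\sigma$ is linear on each cell, is bounded by $2\theta$ in absolute value, and has $\beta$-Hölder seminorm at most 1.*
2. *Every value of $\sigma^2(x)$ under $\Pi_1$ exceeds every value under $\Pi_0$ by at least $\gamma\theta$.*
3. *The two marginal laws of $\mathcal X$ are at total variation distance at most $1-c_0$.*

The idea is as follows. If $\log\sigma$ looks like a Brownian motion with variance rate $s^2$, then $X$ has local variance $\sigma^2+s^2X^2$. A change in $\sigma^2$ can be offset by a change in $s^2$, but the required change depends on the path of $X$, which the prior cannot use. We therefore make $s^2$ random at all scales, so that its law is insensitive to such changes.

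*Proof.* **Step 1: construction.** Let $\Lambda=\log(1/\delta)$. Let $B$ be the power of two in $[e^{\sqrt\Lambda},2e^{\sqrt\Lambda})$, and put $b=B\ell$. Let $K=2^L$ be the largest power of two with $Kb\le h/8$.

The quantities $h/\delta$, $\delta^2/h$ and $\ell/h$ are constant multiples of positive powers of $\delta$. Both $B$ and $\Lambda$ grow more slowly than any power of $1/\delta$. For small $\delta$ we also have $\Lambda\le B^{\beta-1/2}$, $L\le C\Lambda$ and $Kb\asymp h$.

The window consists of $K$ consecutive *blocks* $[t_k,t_{k+1}]$, $0\le k<K$, of $B$ cells each. We take $t_{K/2}$ to be a knot nearest to $x$. The block lengths $b_k$ lie in $[b,4b]$.

Let $u_{p,j}$, for $0\le p\le L$ and $0\le j<2^p$, be independent standard normal variables. Put

$$c_p=\frac1{12(p+1)^2},\qquad H_k=2+\sum_{p=0}^Lc_p\,u_{p,\lfloor k/2^{L-p}\rfloor}.$$

For $k\le K-2$, let $s_k^2$ be $\theta$ times the truncation of $H_k$ to $[1,3]$. Set $s_{K-1}=0$.

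Fix an integer $J>1/(2\beta-1)$. There is a bounded symmetric law whose first $J$ moments are those of $N(0,1)$ (Wang et al. (2008, Lemma 1)). Let $\eta_{k,r}$ be independent variables with this law. The use of moment matching is taken from that paper.

On block $k$, let $e_{k,1},\dots,e_{k,B}$ be the orthonormal Haar basis of the functions that are constant on cells. Thus $e_{k,1}=b_k^{-1/2}$. Each other element is supported on a dyadic group of $2^i$ cells, is constant on each of its two subgroups of $2^{i-1}$ cells, and has integral zero. Such an element is bounded by $C(2^i\ell)^{-1/2}$. Put

$$\Xi_k(t)=\sum_{r=1}^B\eta_{k,r}\int_{t_k}^te_{k,r}.$$

At each level $i$, at most two basis functions contribute to an increment of $\Xi_k$. Summing over levels gives

$$|\Xi_k(t)-\Xi_k(t')|\le C\min\big(|t-t'|^{1/2},\,\ell^{-1/2}|t-t'|\big)\le C\ell^{1/2-\beta}|t-t'|^\beta. \tag{A.3}$$

Start from $g_0=0$, write $g_k=g(t_k)$, and on block $k$ define

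$$g(t)=g_k-\frac{g_k}{K-k}\,\frac{t-t_k}{b_k}+s_k\Xi_k(t).$$

Then $g_K=0$. Let $\phi$ be linear on each block, with $\phi(t_k)=1-|2k/K-1|$. Both $g$ and $\phi$ are zero outside the window. Under hypothesis $\omega\in\{0,1\}$, set

$$\log\sigma=\omega\gamma\theta\phi+g,$$

where $\gamma\le1$ is chosen in Step 5. The variables $u$, the variables $\eta$, the path $W$ and the errors are mutually independent.

**Step 2: smoothness.** Put $\zeta_j=s_jb_j^{1/2}\eta_{j,1}$. For $k<K$,

$$g_k=(K-k)\sum_{j<k}\frac{\zeta_j}{K-j-1}.$$

Since $\sum_{j<k'}(K-j-1)^{-2}\le2/(K-k')$, the squared coefficients of the $\zeta_j$ in $g_k-g_{k'}$ sum to at most $3|k-k'|$. This includes the case $k=K$.

Given the $u$'s, the $\zeta_j$ are independent, centered and bounded by $C\sqrt{\theta b}$. By Hoeffding's inequality and a union bound, the event

$$\mathcal E=\big\{|g_k-g_{k'}|\le\Lambda(\theta b|k-k'|)^{1/2}\ \text{ for all }0\le k,k'\le K\big\}$$

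has probability tending to one.

On $\mathcal E$, the linear part of $g$ on a block has slope at most $\Lambda\sqrt{\theta/b}$. Within blocks, we combine this with (A.3). Between block endpoints, we use $\mathcal E$ directly. The $\beta$-Hölder seminorm of $g$ is thus at most

$$C\sqrt\theta\,\big(\ell^{1/2-\beta}+\Lambda b^{1/2-\beta}\big)\le C\sqrt\kappa .$$

The seminorm of $\theta\phi$ is at most $C\theta h^{-\beta}=C\kappa$. Also $\sup|g|\le C\Lambda\sqrt{\theta h}=o(\theta)$ and $\phi(x)\to1$.

Let $\Pi_\omega$ be the law of $\sigma$ given $\mathcal E$. Properties 1 and 2 hold when $\kappa_0$ is small. Conditioning on $\mathcal E$ changes total variation distances by $o(1)$, so we use the unconditioned laws from now on.

**Step 3: a common reference law.** Condition on the path of $W$ on $[0,t_0]$, and suppose that $W(t_0)\in[1,2]$. Write $X_k=X(t_k)$ and $\sigma_k=\sigma(t_k)$, and put

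$$\rho_k=(\sigma_k^2-1)/X_k^2 .$$

The variable $u_{p,j}$ is first used in block $k(p,j)=j2^{L-p}$. Define $\tilde u_{0,0}=u_{0,0}$ and, for $p\ge1$,

$$\tilde u_{p,j}=u_{p,j}+\frac{\rho_{k(p,j)}-\rho_{k(p-1,\lfloor j/2\rfloor)}}{\theta c_p}.$$

Define $\tilde H_k$ from the $\tilde u$'s as $H_k$ was defined from the $u$'s. The corrections telescope, and $\rho_0=0$. Hence $\tilde H_k=H_k+\rho_k/\theta$, that is,

$$1+\theta\tilde H_kX_k^2=\sigma_k^2+\theta H_kX_k^2. \tag{A.4}$$

Reveal each block $k$ in two stages. First reveal the $\tilde u_{p,j}$ with $k(p,j)=k$. Then reveal the increments of $X$ over the cells of the block. The filtration records all the $u$'s, $\eta$'s and values of $W$ used so far.

Under the reference law $Q$, the first-stage variables are independent $N(0,1)$. The second-stage increments are independent centered normal variables, with variance per unit length

$$\nu_k=\max\big(1/2,\;1+\theta\tilde H_kX_k^2\big).$$

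This law does not depend on $\omega$.

We apply Lemma 4. At either stage of block $k$, the good event requires that $|u_{p,j}|\le4\sqrt{p+1}$ for all $u$'s already used. It also requires that, for all $i,i'\le k$,

$$|g_i-g_{i'}|\le\Lambda(\theta b|i-i'|)^{1/2},\qquad |g_i|\le\Lambda\{\theta b(K-i)\}^{1/2},$$

$$|W(t_i)-W(t_{i'})|\le\Lambda(b|i-i'|)^{1/2}.$$

The total failure probability is at most $\sum_{p\ge0}2^{p+1}e^{-8(p+1)}+o(1)<0.01$. On the good events, $|\log\sigma_k|\le2\theta$ and $X_k\in[1/2,3]$. At the second stage we also have $H_k\in[1,3]$.

**Step 4: the divergences.** *First stages.* On the good event, for $k'\le k$,

$$|\rho_k-\rho_{k'}|\le C\gamma\theta|k-k'|/K+C\Lambda(\theta b|k-k'|)^{1/2}.$$

Given the past, $\tilde u_{p,j}$ is normal with unit variance. Its mean involves two indices at distance at most $K2^{-p}$. The divergences of all first stages therefore sum to at most

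$$C\sum_{p=1}^L\frac{2^p}{\theta^2c_p^2}\big(\gamma^2\theta^24^{-p}+\Lambda^2\theta h2^{-p}\big)\le C\gamma^2+\frac{C\Lambda^2L^5h}{\theta}=C\gamma^2+o(1). \tag{A.5}$$

*Second stages.* Given the past, let $P_k$ be the law of the increments of $X$ in block $k$, and let $Q_k$ be their reference law. Let $P_k'$ be the law of the increments of the linearized process $\sigma_kW+X_ks_k\Xi_k$. The Donsker–Varadhan inequality, applied to $\log(dP_k'/dQ_k)$, gives

$$\mathrm{KL}(P_k\|Q_k)\le2\,\mathrm{KL}(P_k\|P_k')+\log\{1+\chi^2(P_k'\|Q_k)\}. \tag{A.6}$$

To bound the first term we may, by convexity, condition on the $\eta_{k,r}$. Let $y_0<\dots<y_B$ be the knots of the block. Put $\ell_i=y_i-y_{i-1}$ and $\xi_i=\Xi_k(y_i)-\Xi_k(y_{i-1})$. The increment of $\log\sigma$ over cell $i$ is $\Delta_i=\mu_k\ell_i+s_k\xi_i$, where

$$|\mu_k|\le C\theta/h+\Lambda\Big\{\frac{\theta}{b(K-k)}\Big\}^{1/2}\le C\sqrt{\theta/\ell}.$$

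The last inequality uses $\Lambda^2\le B$ and $\delta\ell\le h^2$, the latter because $(1-\beta)^2\ge0$. Together with (A.3), it gives

$$|\Delta_i|\le C\sqrt{\theta\ell},\qquad |\log\{\sigma(y_i)/\sigma_k\}|\le CB\sqrt{\theta\ell},\qquad E\{X(y_i)-X_k\}^2\le CB^2\ell .$$

Given the earlier increments, the $i$th increment has law

$$N\big((e^{\Delta_i}-1)X(y_{i-1}),\ \sigma^2(y_i)\ell_i\big)\ \text{ under }P_k,\qquad N\big(X_ks_k\xi_i,\ \sigma_k^2\ell_i\big)\ \text{ under }P_k'.$$

The two means differ by

$$(e^{\Delta_i}-1-\Delta_i)X(y_{i-1})+\mu_k\ell_iX(y_{i-1})+s_k\xi_i\{X(y_{i-1})-X_k\},$$

whose second moment is at most $C\ell^2(\mu_k^2+B^2\theta)$. The mismatch of variances contributes at most $CB^2\theta\ell$ per cell. By the chain rule, $\mathrm{KL}(P_k\|P_k')\le Cb(\mu_k^2+B^2\theta)$. Summed over the blocks, these bounds give at most

$$C\big(\theta^2/h+\Lambda^3\theta+B^2\theta h\big)=o(1). \tag{A.7}$$

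For the second term of (A.6), use the coordinates $\int e_{k,r}\,dX$. Under $P_k'$ they are independent and distributed as $\sigma_k(z+a\eta)$, where $z\sim N(0,1)$ and $a=X_ks_k/\sigma_k=O(\sqrt\theta)$. Under $Q_k$ they are independent $N(0,\nu_k)$. For $k\le K-2$, identity (A.4) gives $\nu_k=\sigma_k^2(1+a^2)$.

The $N(0,1+a^2)$ density is at least $(1+a^2)^{-1/2}$ times the standard normal density. Expanding in Hermite polynomials therefore yields

$$\chi^2\{\mathcal L(z+a\eta)\,\|\,N(0,1+a^2)\}\le\sqrt{1+a^2}\sum_{j>J}\frac{a^{2j}(E\eta^j-Ez^j)^2}{j!}\le C\theta^J .$$

Here we used the boundedness of $\eta$ and $(Ez^j)^2\le j!$. These blocks contribute at most $CKB\theta^J\le C\theta^J/\ell=o(1)$ in total. In the last block, $a=0$ and $\nu_k=\sigma_k^2+O(\theta)$, so its contribution is at most $CB\theta^2=o(1)$.

**Step 5: conclusion.** By (A.5)–(A.7) and the last paragraph, the divergences sum to at most $C\gamma^2+o(1)$. Choose $\gamma$ so small that Lemma 4 puts the revealed variables within total variation distance $1/5$ of $Q$, under either hypothesis. The two conditional laws of $X$ at the knots are then within $2/5$ of each other.

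Before $t_0$ we have $X=W$ under both hypotheses. After $t_K$, under both, $X$ continues from $X_K$ as an independent Brownian motion. Since $t_0\in[x/2,x]$, the probability that $W(t_0)\in[1,2]$ is at least some $c_1>0$ depending only on $x$. The distance between the laws of $\mathcal X$ is thus at most $1-3c_1/5+o(1)$. Take $c_0=c_1/2$. ∎

### A.4. The lower bound of Theorem 1

Suppose that $\delta<\delta_*$ and that $\delta$ is small. Then $I(h,3\ell)=I_\delta<\delta^{-2}$. Take the knots of Lemma 3 and the priors of Proposition 1.

On each cell, $|\sigma'|\le C\ell^{\beta-1}$ and $|\sigma''|\le C\ell^{2\beta-2}$. Since $\ell^\beta=o(\theta)$, Lemma 2 applies with $\vartheta=3\theta$. There are at most $h/\ell$ cells, so its bound is at most

$$C\theta^2I_\delta+C(h/\ell)\ell^{2\beta}\le C\kappa^2+o(1).$$

By Pinsker's inequality and property 3, the two marginal laws of $Z$ are within $1-c_0+C\kappa+o(1)$ in total variation. Fix $\kappa$, and then $\delta_0\le1$, so that this is at most $1-c_0/2$ for $\delta\le\delta_0$.

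Any estimator yields a test between the priors, by thresholding midway between the two sets of values in property 2. Hence

$$R\ge(\gamma\theta/2)^2c_0/4 .$$

Taking $\delta=\min(\delta_*/2,\delta_0)$ gives $R\ge c\delta_*^2$. ∎

### A.5. Proofs of Theorems 2 and 3

We use $N=n^{(1+\alpha)/2}$ and $m=\min(n,N)$ from (2.3).

**The case $\beta<1$.** By Theorem 1, it suffices to evaluate $\delta_*$. Put $h=\delta^{1/\beta}$, $\ell=\delta^{1/(2\beta-1)}$ and

$$\bar I_\delta=h\min\{n,\ N,\ N^4\ell^3,\ n^2\ell\}.$$

Let $\delta_n$ solve $\delta^2\bar I_\delta=1$. Solving for each of the four terms gives $\delta_n^2=n^{-\min(r_1,r_2,r_4)}$.

*Lower bound on $\delta_*$.* Let $n_1$ be the number of sites in $[x-h,x+h]$. Let $n_2$ be the number of pairs of these sites at distance at most $\ell$. Any family counted in $I_\delta$ has $\sum q\le n_1$, $\sum d\le2h$ and $\sum q^2\le n_2$. Also $\iota\le\min\{1,\sqrt{qd}/\tau,q^2\ell^2/\tau^4\}$. Therefore

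$$I_\delta\le\min\big\{n_1,\ \sqrt{2hn_1}/\tau,\ n_2\ell^2/\tau^4,\ n_2\big\}.$$

Take $\delta=\varepsilon\delta_n$, so that $nh\to\infty$. We have $n_1\le Cnh$ and $n_2\le Cn^2h\ell$ on the grid, and the same bounds in expectation for random sites. Thus $I_\delta=O(\bar I_\delta)$ on the grid and $I_\delta=O_p(\bar I_\delta)$ for random sites, with constants free of $\varepsilon$.

Since $\delta^2\bar I_\delta\le\varepsilon^2$, we get $\delta_*\ge\varepsilon\delta_n$ for small $\varepsilon$. For random sites this holds with probability as close to one as desired. On the grid, $I_\delta=0$ when $\ell<1/n$, so in addition $\delta_*\ge n^{1-2\beta}$.

*Upper bound on $\delta_*$.* Let $A$ be a large constant. Take $\delta=A\delta_n$ for random sites, and $\delta=A\max(\delta_n,n^{1-2\beta})$ for the grid. Put $\ell'=\min(\ell,6/m)$ and $q=\max(1,\lfloor n\ell'/24\rfloor)$. Place $\lfloor h/\ell'\rfloor$ disjoint intervals of length $\ell'$ in $[x-h,x]$.

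Call an interval *full* if its first and last thirds each contain at least $q$ sites. A full interval supplies a contrast with information at least $\psi(q\ell'/3)$. On the grid, $\ell'\ge6/n$, so every interval is full. For random sites, an interval is full with probability at least $c\min(1,n\ell')^2$. This is immediate when $q=1$, and follows from Chebyshev's inequality otherwise.

In both designs the expected total information is at least

$$c\,\frac h{\ell'}\min(1,n\ell')^2\,\psi\{\max(1,n\ell')\ell'\}\ge c\bar I_\delta .$$

Indeed, the left side is of order

- $hm$ if $\ell'=6/m$;
- $h\min(1/\ell,N^4\ell^3)$ if $1/n\le\ell<6/m$;
- $h\min(n^2\ell,N^4\ell^3)$ if $\ell<1/n$.

Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), so increasing functions of disjoint sets of counts have nonpositive covariance. The number of full intervals thus has variance at most its mean, and that mean is at least $c\bar I_\delta\to\infty$. It follows that $\delta^2I_\delta\ge cA^2\ge1$, on the grid and with probability tending to one for random sites. Hence $\delta_*\le\delta$.

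This proves Theorem 3. Since $r_4\ge\min(r_1,r_3)$, it also proves Theorem 2 for $\beta<1$.

**The case $\beta\ge1$.** Here the claimed rate is $n^{-r_1}=m^{-2\beta/(2\beta+1)}=\lambda^{2\beta}$.

The gap midpoints of the contrasts defined after (2.3) are equally spaced. The local polynomial weights reproduce polynomials of degree less than $\beta$, and are bounded by $C/(m\lambda)$ (Tsybakov (2009, Section 1.6)). Taylor's formula and Lemma 1 bound the mean squared error by

$$C\{\lambda^{2\beta}+m^{-2}+(m\lambda)^{-1}\}\le C\lambda^{2\beta}.$$

For the lower bound, compare $\sigma\equiv1$ with $\sigma(t)=1+\kappa\lambda^\beta\varphi\{(t-x)/\lambda\}$. Here $\varphi$ is smooth, is supported in $[-1,1]$, and has $\varphi(0)=1$. For small $\kappa$, both squares lie in $\mathcal C_\beta$.

Apply Lemma 2 with a single cell that contains $[x-\lambda,x+\lambda]$, has endpoints in $n^{-1}\mathbb Z$, and has length $r/n\asymp\lambda$. The law of $\mathcal X$ is the same for both functions. The discrete Brownian bridge has eigenvalues

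$$\{4n\sin^2(j\pi/2r)\}^{-1}\le r^2/(4nj^2),\qquad 1\le j<r.$$

Hence $\Phi\le C\lambda\min(n,N)$. The divergence between the two laws of $Z$ is at most $C\kappa^2(m\lambda^{2\beta+1}+\lambda^{2\beta-1})\le C\kappa^2$. The two-point bound gives $R\ge c\lambda^{2\beta}$. ∎

### A.6. Proof of Theorem 4

**(a)** Let $V=1+W'$, where $W'$ is a Brownian motion independent of $W$ and the errors. Exchange the paths of $V$ and $W$ after their first meeting time, and call the result $(\tilde V,\tilde W)$. This operation reflects $V-W$ at its first zero and leaves the independent process $V+W$ unchanged. Hence $(\tilde V,\tilde W)$ has the law of $(V,W)$. Moreover, $\tilde V\tilde W=VW$.

Let $f$ be piecewise linear with $f(0)=0$, $f(x/2)=1-\varepsilon$ and $f(x)=1+\varepsilon$, and constant after $x$. Let $\mathcal A$ be the event that $W'$ and $W-f$ both have $\beta$-Hölder norm, including the supremum norm, at most $\varepsilon/4$.

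By Ciesielski (1960), the Hölder norm of a Brownian path is equivalent to $\sup_{j,k}2^{j(\beta-1/2)}|z_{j,k}|$, where the $z_{j,k}$ are its independent standard normal Schauder coefficients. For $\beta<1/2$, every ball about zero therefore has positive probability. The Cameron–Martin theorem then gives $P(\mathcal A)>0$.

On $\mathcal A$, the paths first meet in $(x/2,x)$. For small $\varepsilon$, both $V$ and $\tilde V$ are positive with squares in $\mathcal C_\beta$, and $\tilde V^2(x)-V^2(x)\ge\varepsilon/2$.

Apply any estimator $T$ to the data $V(x_i)W(x_i)+\epsilon_i$. Conditioning on $V$, and then on $\tilde V$, shows that twice its maximal risk is at least

$$E\big[\{(T-V^2(x))^2+(T-\tilde V^2(x))^2\}1_{\mathcal A}\big]\ge\varepsilon^2P(\mathcal A)/8 .$$

**(b)** Suppose $\alpha\le-1$, and compare $\sigma^2\equiv1$ with $\sigma^2\equiv1+\kappa$. The covariance matrix of $(W(x_i))$ has Frobenius norm at most $n$. The divergence is thus at most $\kappa^2n^2/\tau^4\le\kappa^2$, and $R$ stays away from zero.

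In view of (a) and Theorem 2, only the case $\beta=1/2$, $\alpha>-1$ remains. Since $\mathcal C_\beta\subset\mathcal C_{1/2}$ for $1/2<\beta<1$, Theorem 2 with $\beta\downarrow1/2$ shows that $n^\varepsilon R\to\infty$.

For the upper bound, take the $P=\lceil\sqrt m\rceil$ contrasts nearest to $x$ among those defined after (2.3). They share one value of $v$. Their gaps and spans are comparable, so $|a|\le C\sqrt v$ holds directly, and (A.2) remains valid with $\bar\beta=1/2$.

Hence $|U_k-V_k|\le C\sqrt v\sup|W|$. The $V_k/\sqrt v$ are independent centered normal variables with variances $\varsigma^2+O(m^{-1/4})$, where

$$\varsigma^2=\sigma^2(x)+2\tau^2/(qv)\asymp1 .$$

The maximum of $P$ independent absolute standard normal variables is within $O(1)$ of $\sqrt{2\log P}$ in $L^2$. Therefore $\hat\varsigma=\max_k|U_k|/\sqrt{2v\log P}$ satisfies $E(\hat\varsigma-\varsigma)^2\le C/\log n$.

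Finally, truncate $\hat\varsigma^2-2\tau^2/(qv)$ to $[1/M,M]$. This estimator is a Lipschitz function of $\hat\varsigma$, and it equals $\sigma^2(x)$ when $\hat\varsigma=\varsigma$. Its risk is $O(1/\log n)$. ∎
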